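# Beyond Smooth Activations: The Finite-Width Risk Gap of Bottleneck Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field (MF) theory replaces a wide network by its infinite-width limit. For two-layer networks of width $N$, the optimal risks of the two models differ by $O(1/N)$, with no smoothness required of the activation. Das, Bilas, Esser and Mukherjee obtained the same rate for autoencoders with a scalar bottleneck and a $C^2$ activation. We determine how far their bound extends.

For ReLU it fails in every dimension $d\ge5$. The worst-case gap is $N^{-1/2-3/(2(d-1))}$ up to logarithms, and random training sets attain it. For $d\le4$ the bound survives, up to a logarithm when $d=4$. For the activation $t_+^s$ with $1\le s<2$, the optimal dimension-free exponent is $s/2$. Thus no Hölder class of order below two gives the rate $1/N$. Under the original hypotheses, the exponent $1$ cannot be raised.

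## 1 Introduction

An autoencoder (AE) learns a representation by passing its input through a narrow latent layer. When the encoder and decoder are wide, it is natural to describe each by a probability measure over neurons. The usefulness of this description depends on a quantitative question:

> *How wide must a bottleneck autoencoder be to match its mean-field optimum?*

**Theoretical analysis of finite width.** Three lines of work bear on this question.

*i) Two-layer networks.* Sampling $N$ neurons from a measure gives an unbiased estimate of the output, with variance $O(1/N)$ [Bar93]. The squared loss therefore rises by $O(1/N)$ [MMN18, Proposition 1]. This covers ReLU.

*ii) Approximation of a prescribed function.* Sharp rates for shallow ReLU networks are tied to the approximation of zonoids by zonotopes [BLM89, Mat96, Bac17, SX21, Sie23]. Norm-bounded deep networks admit Monte Carlo rates [EW20]. Lower bounds in this theory choose a hard target function. They do not apply directly to an AE, whose target is the identity and whose encoder may use any code it likes.

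*iii) Networks with a bottleneck.* Multilayer MF models are studied in [RZG23]. The closest work is [DBEM26], whose Theorem 2 bounds the gap between the finite-width and MF optima of a bottleneck AE by $O(1/N)$. It assumes compact parameter sets, bounded data and a $C^2$ activation, and its proof expands the decoder to second order in the code.

To our knowledge, no lower bound on this gap was known. In view of i), one might expect the smoothness assumption to be technical.

**Our contribution.** In the architecture of [DBEM26], with Euclidean balls as parameter sets, we (i) find the exact worst-case exponent for ReLU in every dimension $d\ge5$, and (ii) find the exact dimension-free exponent at every order of smoothness $1\le s<2$.

**Technical novelty.** A ReLU decoder traces two rays from the origin, and a whole cone of inputs is best reconstructed by that corner. On the cone, an error in the code costs its absolute value rather than its square, so unbiasedness does not help.

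The difficulty is that an encoder could simply vanish on the cone. We make this suboptimal in two ways. The first uses the identity $t_+-(-t)_+=t$, which ties the code at $x$ to the code at $-x$. The second uses two data points that consume almost the entire weight budget.

Section 2 summarizes the results, Section 3 fixes the model, and Section 4 states the theorems. Complete proofs are in the appendices.

## 2 Main Results

For a data distribution $P$, write
$$\Delta_N(P)=\inf_{\theta_U,\theta_W}\mathcal R_N(\theta_U,\theta_W)-\inf_{\rho_U,\rho_W}\mathcal R(\rho_U,\rho_W),\qquad \beta_d=\frac12+\frac{3}{2(d-1)}.$$

<u>Result 1a: The exact exponent for ReLU.</u> For each $d\ge5$,
$$\sup_P\Delta_N(P)=N^{-\beta_d+o(1)}.$$
Accuracy $\eta$ can therefore require width close to $\eta^{-2}$ in high dimension. For a two-layer network, width $O(\eta^{-1})$ suffices.

<u>Result 1b: Random training sets are extremal.</u> The lower bound is attained by $n$ independent samples from a fixed distribution on four spherical caps. On such a sample, the MF model beats a certain two-neuron encoder by at least a constant times $n^{-\beta_d}$. No network of width below $n/\operatorname{polylog}n$ recovers half of this improvement.

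<u>Result 2: Smoothness determines the dimension-free rate.</u> For $\sigma(t)=t_+^s$ with $1\le s<2$,
$$\sup_{d,P}\Delta_N(P)=N^{-s/2+o(1)}.$$
In each dimension the lower bound uses one distribution for all widths. For ReLU, there is a fixed distribution in $\mathbb R^6$ with $N\Delta_N(P)\to\infty$.

## 3 Bottleneck AE with a Homogeneous Activation

In [DBEM26], particles $w=(w_1,w_2)\in\Omega_W$ and $u=(u_1,u_2)\in\Omega_U$ lie in $\mathbb R^d\times\mathbb R$. The reconstruction and the risk are
$$\hat x=\int u_1\,\sigma\Big(u_2\int w_2\,\sigma(\langle w_1,x\rangle)\,d\rho_W\Big)\,d\rho_U,\qquad \mathcal R=\tfrac12\,\mathbb E_{x\sim P}\|x-\hat x\|^2 .$$
The width-$N$ risk $\mathcal R_N$ is obtained when both measures are averages of $N$ point masses.

**Assumption 1.** $\Omega_W=\Omega_U$ is the closed Euclidean ball of radius $r\ge4$ about the origin.

**Assumption 2.** $P$ is supported in the unit ball $B^d$.

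**Assumption 3.** $\sigma(t)=\sigma_s(t):=t_+^s$ for some $s\ge1$.

Let $\lambda=\max\{pq^s:p,q\ge0,\ p^2+q^2\le r^2\}$ and $\Lambda=\lambda^{1+s}$. Then $\Lambda>2^{s+1}$, and $\Lambda\ge64$ when $s=1$. After dividing the code by $\lambda$, homogeneity shows that the MF reconstructions are exactly the maps $g_a\circ\alpha$, where
$$\alpha(x)=\int\xi\,\sigma_s(\langle v,x\rangle)\,d\rho(\xi,v),\qquad g_a(t)=a_+\sigma_s(t)+a_-\sigma_s(-t).$$
Here $\rho$ is a probability measure on $\{\pm1\}\times B^d$, and $a=(a_+,a_-)$ is *admissible*, meaning $\|a_+\|+\|a_-\|\le\Lambda$.

Let $\mathcal A$ be the convex, symmetric class of these encoders, and write $\mathcal R(a,\alpha)$ for the risk. Let $\mathcal A_N$ consist of the encoders whose measure is supported on at most $N$ points. The *flip* $(\alpha,a_+,a_-)\mapsto(-\alpha,a_-,a_+)$ leaves the reconstruction unchanged.

**Remark 1.** Our lower bounds hold for all $\alpha\in\mathcal A_N$ and all admissible $a$. They therefore persist if the encoder neurons have unequal masses and the decoder is infinitely wide.

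## 4 Mean Field Risk Gap

**Theorem 1 (Sharp gap for ReLU).** *Let Assumptions 1–3 hold with $s=1$. There are $c,C>0$, depending only on $d$ and $r$, such that the following hold.*

*(a) For every $P$ and every $N\ge2$,*
$$\Delta_N(P)\le C\begin{cases}N^{-1},&d=2,3,\\ N^{-1}\log N,&d=4,\\ N^{-\beta_d},&d\ge5.\end{cases}$$

*(b) For $d\ge5$ there is a mixture $P_0$ of the uniform distributions on four spherical caps with the following property. If $P_n$ is the empirical distribution of $n$ independent samples from $P_0$, then with probability tending to one,*
$$\Delta_N(P_n)\ge c\,n^{-\beta_d}\qquad\text{for all }N\le c\,n\,(\log n)^{-1/(1-\beta_d)}.$$

*In particular, for $d\ge5$ and large $N$,*
$$c\,N^{-\beta_d}(\log N)^{-\frac{d+2}{d-4}}\le\sup_P\Delta_N(P)\le C\,N^{-\beta_d}.$$

**Proof sketch.** *Upper bound.* We sample many neurons and repeatedly discard half of them, choosing the half by iterated rounding.

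*Lower bound.* Two heavy caps fix the directions of the decoder. Their light antipodal caps lie in the cone where the best code is zero. An encoder that vanishes on the light caps is linear on the heavy ones, which leaves a residual.

The MF encoder reduces this residual by oscillating between the heavy samples and the antipodes of the light samples. A narrow encoder cannot separate these two random sets. Up to a small error, whatever it gains on one set it loses on the other. See Appendix B.

The second theorem varies the smoothness and keeps the distribution fixed.

**Theorem 2 (Smoothness and the gap).** *Let Assumptions 1–3 hold.*

*(a) If $1\le s\le2$, then $\Delta_N(P)\le C_{s,r}N^{-s/2}$ for all $d$, $P$ and $N$.*

*(b) If $s$ is not an even integer and $d\ge4$, there are a distribution $P$ and $c>0$ such that, for all large $N$,*
$$\Delta_N(P)\ge c\,(\log N)^{-2s}(N\log N)^{-s\gamma},\qquad\gamma=\frac12+\frac{2s+1}{2(d-2)}.$$

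**Proof sketch.** Part (a) is the sampling argument of [DBEM26] with a Hölder remainder. For (b), reconstructing two nearby atoms uses almost all of the budget. This forces a symmetrization of the encoder to increase strictly across a region where the best code is zero. We put the remaining data on a random hypersurface in that region. The MF encoder can vanish on it exactly, while the zero sets of finite encoders are too few to follow it. See Appendix C.

**Corollary 3 (Limits of the $1/N$ bound).**

1. *For $1\le s<2$, $\sup_{d,P}\Delta_N(P)=N^{-s/2+o(1)}$. If $d>2+s(2s+1)/(2-s)$, then $N\Delta_N(P)\to\infty$ for some fixed $P$.*
2. *For every $\eta>0$, some instance satisfying all hypotheses of [DBEM26, Theorem 2] has $N^{1+\eta}\Delta_N(P)\to\infty$.*
3. *For the softplus activation $k^{-1}\log(1+e^{kt})$ and fixed $r$, $\sup_{d,P,N}N\Delta_N(P)=k^{1+o(1)}$ as $k\to\infty$.*

*Proof.* Item 1 follows from Theorem 2, since $\gamma\to1/2$ as $d\to\infty$, and the stated condition on $d$ means $s\gamma<1$. For item 2, take $s$ slightly above $2$, so that $\sigma_s\in C^2$, and take $d$ large.

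In item 3, the loss has second derivative $O(k)$ in the code, so the proof of Theorem 2(a) gives $N\Delta_N=O(k)$. Conversely, replacing ReLU by softplus changes every risk by $O(1/k)$. Fix $\eta\in(0,1)$, choose $d\ge5$ with $(2-\eta)\beta_d<1$, and let $N=\lceil k^{2-\eta}\rceil$. By Theorem 1, the worst-case softplus gap exceeds $1/k$ for large $k$. This gives $\sup_PN\Delta_N(P)\ge k^{1-\eta}$. ∎

## 5 Discussion and Future Work

A bottleneck makes the curvature of the activation a real cost of finite width, and this cost has no counterpart in two-layer networks.

Several questions remain open. We have not matched the logarithmic factors or proved lower bounds matching Theorem 1(a) for $d\le4$. For ReLU with a single distribution, the worst exponent lies between $\beta_d$ and $\beta_{d-1}$ when $d\ge5$. Our constructions also use the bias-free architecture of [DBEM26]. Biases, larger bottlenecks and a fixed weight-decay penalty would need new examples.

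## A Preliminaries

Integrals over spheres use normalized surface measure. Constants $c,C>0$ may change from line to line and never depend on $N$ or $n$. We use three published facts.

**Fact 1** ([Mat96, Lemma 6]). Let $X\subset S^{d-1}$ be finite and $\delta\in(0,1)$. There is a set $Z$ of at most $C_d\delta^{-(d-1)}$ unit vectors with the following property. Every unit vector $v$ has some $z\in Z$ such that $\|v-z\|\le\delta$ and the signs of $\langle v,x\rangle$ and $\langle z,x\rangle$ differ for at most $\delta|X|$ points $x\in X$.

**Fact 2** ([Mat96] for $d\ge5$; [Sie23, Theorem 1]). For every probability measure $\mu$ on $S^{d-1}$ and every $k\ge1$, some probability measure $\mu'$ on at most $k$ points of $S^{d-1}$ satisfies
$$\sup_{x\in S^{d-1}}\Big|\int|\langle v,x\rangle|\,d(\mu-\mu')(v)\Big|\le C_dk^{-\beta_d}.$$

**Fact 3** (see [Rub98]). Let $D\ge3$, and let $s>0$ not be an even integer. The operator $Tf(x)=\int_{S^{D-1}}|\langle v,x\rangle|^sf(v)\,dv$ multiplies spherical harmonics of even degree $k$ by
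$$(-1)^{k/2}\,\frac{\Gamma(D/2)\,\Gamma((s+1)/2)\,\Gamma((k-s)/2)}{\sqrt\pi\,\Gamma(-s/2)\,\Gamma((k+s+D)/2)}.$$
These numbers are nonzero, and their moduli are of order $(1+k)^{-s-D/2}$.

The next lemma is a case of the known Sobolev embedding into variation spaces [Bac17, MSX24]. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. The *bump* with center $y$ and radius $h\le1$ is the function $x\mapsto\chi(\|x-y\|^2/h^2)$.

**Lemma 1 (Bumps are encoders).** *Let $D$ and $s$ be as in Fact 3. Let $\psi$ be an even function on $S^{D-1}$ that is a signed sum of disjoint bumps of radius $h$. Then $c_{D,s}h^{s+D/2}\psi$ is the restriction of an encoder in $\mathcal A$ on $\mathbb R^D$.*

*Proof.* Let $\mathcal L$ be the identity minus the spherical Laplacian. Disjointness gives $\|\mathcal L^j\psi\|_\infty\le C_jh^{-2j}$ for integers $j\ge0$. Hölder's inequality on the harmonic expansion then gives $\|\mathcal L^\nu\psi\|_2\le C_\nu h^{-2\nu}$ for real $\nu\ge0$.

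By Fact 3, $\psi=Tf$ for an even $f$ with $\|f\|_1\le\|f\|_2\le Ch^{-s-D/2}$. Both sides are continuous, so they agree everywhere. Finally, $Tf(x)=2\int\sigma_s(\langle v,x\rangle)f(v)\,dv$ because $f$ is even. ∎

## B Proof of Theorem 1

Here $s=1$ and $\beta=\beta_d$. Every $\alpha\in\mathcal A$ is $1$-Lipschitz and bounded by $1$ on $B^d$. Every admissible $g_a$ is $\Lambda$-Lipschitz.

### B.1 The upper bound

The losses are uniformly Lipschitz in $x$, so $\Delta_N$ is weakly continuous in $P$. We may therefore assume that $P$ is uniform on finitely many nonzero points with distinct directions.

Let $H(n)$ equal $1$, $\log(2n)$ or $n^{1-\beta}$ according as $d\le3$, $d=4$ or $d\ge5$. We follow the iterated rounding and halving scheme of discrepancy theory [BF81, Mat96, RR22].

**Lemma 2 (Halving).** *Among any $2n$ neurons $f_i=\xi_i\sigma(\langle v_i,\cdot\rangle)$ with $v_i\in B^d$, there are $n$ whose average is within $CH(n)/n$ of the full average in $L^2(P)$.*

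*Proof.* Apply Fact 1 to the directions of the data. For $v$ and $z$ as there,
$$\sigma(\langle v,x\rangle)-\langle v,x\rangle\mathbf 1\{\langle z,x\rangle>0\}$$
has modulus at most $\delta$ and vanishes outside a set of mass $\delta$. So every neuron is within $\delta^{3/2}$ of the span of the functions $x_j\mathbf 1\{\langle z,x\rangle>0\}$, where $j\le d$ and $z\in Z$. Hence, for each $k\ge1$, all neurons are within $\delta_k=Ck^{1/2-\beta}$ of one subspace $V_k$ of dimension at most $k$.

Start from $t=(\frac12,\dots,\frac12)\in[0,1]^{2n}$. Suppose that $m\ge8$ coordinates are fractional, and put $k=\lfloor m/8\rfloor$. Minimize
$$Q(y)=\Big\|\sum_iy_if_i\Big\|^2-3\delta_k^2\sum_iy_i^2$$
over vectors $y$ supported on these coordinates, with $\sum_iy_i=0$ and $t+y\in[0,1]^{2n}$. Add a minimizer to $t$. Since the minimum is at most $Q(0)=0$, the sum $\sum_it_if_i$ moves by at most $\sqrt{3m}\,\delta_k\le Cm^{1-\beta}$.

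Suppose that $m'>m/2$ coordinates remain fractional. Minimality implies $Q\ge0$ on the zero-sum vectors supported on them. Those vectors for which $\sum_iy_if_i\perp V_k$ form a subspace of dimension at least $m'-k-1\ge m'/2$.

On this subspace we may replace each $f_i$ by its component orthogonal to $V_k$. The form $\|\sum_iy_if_i\|^2$ therefore has trace at most $m'\delta_k^2$ there. But $Q\ge0$ makes that trace at least $\frac32m'\delta_k^2$, a contradiction.

Thus each step at least halves $m$. Once $m<8$, round the remaining coordinates while preserving their sum. The total movement is at most $CH(n)$, and exactly $n$ coordinates equal one. ∎

Fix $\alpha\in\mathcal A$ and an admissible $a$. By sampling, some average of $2^JN$ neurons is within $(2^JN)^{-1/2}$ of $\alpha$ in $L^2(P)$. Take $J$ large and apply Lemma 2 $J$ times. This gives an average of $N$ neurons within $CH(N)/N$ of $\alpha$.

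For the decoder, use $\lfloor N\|a_\pm\|/\Lambda\rfloor$ particles of full strength on each ray, and set the others to zero. This reproduces $a_\pm$ within $\Lambda/N$. The loss is Lipschitz in the code and in $a$, so part (a) follows.

### B.2 The distribution

Let $d\ge5$, so that $\beta<1$. Define
$$p_\pm=(\tfrac{\sqrt3}2,\pm\tfrac12,0,\dots,0),\qquad S_\pm=\{x\in S^{d-1}:\|x-p_\pm\|\le\varepsilon\},\qquad S=S_+\cup S_-,$$
and put $\kappa=\sqrt\varepsilon$. The distribution $P_0$ is uniform on each of four caps. It gives mass $(1-\kappa)/2$ to each of $S_\pm$, and mass $\kappa/2$ to each of $-S_\pm$.

The constant $\varepsilon$ is sufficiently small in terms of $\Lambda$, and $C_\Lambda$ denotes constants depending only on $\Lambda$. With probability tending to one, $P_n$ gives each cap a mass within a factor two of its $P_0$-mass. We assume this from now on.

For $P\in\{P_0,P_n\}$, define
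$$L_P(a,\ell)=\frac12\int_S\|x-g_a(\langle\ell,x\rangle)\|^2dP+\frac12P(-S).$$
This is the risk of a code that is linear on $S$ and zero on $-S$. Let $L_P^*$ be its minimum over admissible $a$ and $\|\ell\|\le1$. Taking $\ell=e_2$ and $a_\pm=2p_\pm$ gives
$$L_P^*\le\tfrac12P(-S)+5\varepsilon^2.\tag{1}$$

**Lemma 3 (The heavy caps fix the decoder).** *Let $f$ be $1$-Lipschitz with $|f|\le1$ on the sphere, and let $a$ be admissible. Suppose that $\int_S\|x-g_a(f(x))\|^2dP\le\eta^2$, with $\eta$ small in terms of $\Lambda$. Then*
$$\sup_{x\in S}\|x-g_a(f(x))\|\le C_\Lambda(\eta+\varepsilon).$$
*After a flip if necessary, $\pm f\ge1/(2\Lambda)$ on $S_\pm$, and $\langle a_+,x\rangle,\langle a_-,x\rangle\ge1/3$ for all $x\in S$.*

*Proof.* The error is $(1+\Lambda)$-Lipschitz. Each heavy cap has mass at least $1/8$ and diameter at most $2\varepsilon$. This gives the uniform bound, and hence $|f|\ge1/(2\Lambda)$ on $S$.

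The sign of $f$ is constant on each cap. The two signs differ, since $p_+$ and $p_-$ are not close to a common ray. After a flip, $a_\pm|f(p_\pm)|$ is within $C_\Lambda(\eta+\varepsilon)$ of $p_\pm$. The last claim follows from $|f|\le1$ and $\langle p_\pm,x\rangle\ge\frac12-\varepsilon$ on $S$. ∎

### B.3 Narrow encoders gain little

**Lemma 4 (Comparing antipodal samples).** *With probability tending to one, for all $N\le n$ and all $\alpha\in\mathcal A_N$,*
$$\int_S|\alpha(-x)|\,dP_n\le\frac{12}{\kappa}\int_{-S}|\alpha|\,dP_n+C\,\frac{N^{1-\beta}\log n}{n}.$$

*Proof.* We claim that for $t\in[1/n,1]$, the class $\mathcal A_N$ has a uniform $t/4$-cover of log-cardinality at most
$$C\min\{N,t^{-1/\beta}\}\log n.$$
The first bound follows by discretizing the $N$ atoms and their masses. For the second, write $\sigma(y)=(y+|y|)/2$. Apply Fact 2, with $k=\lceil Ct^{-1/\beta}\rceil$, separately to the positive and negative neurons. Then discretize the resulting $2k$ atoms, their masses and the linear part.

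For every $N\le n$, every dyadic $t\in[1/n,1]$ and every $f$ in the corresponding cover, put
$$E=\{x\in-S:|f(x)|>3t/4\}.$$
Let $u$ be the log-cardinality of that cover plus $3\log n$. Bernstein's inequality gives $|P_n(E)-P_0(E)|\le\frac12P_0(E)+2u/n$ with probability at least $1-2e^{-u}$, and likewise for $-E$. By a union bound, all these inequalities hold together with probability tending to one. Since $P_0(-E)\le P_0(E)/\kappa$, they imply
$$P_n(-E)\le\frac3\kappa P_n(E)+\frac{8u}{\kappa n}.$$
Choosing $f$ within $t/4$ of $\alpha$, we obtain
$$P_n\{x\in S:|\alpha(-x)|>t\}\le\frac3\kappa P_n\{x\in-S:|\alpha(x)|>t/2\}+\frac{8u}{\kappa n}.$$

Multiply by $t$ and sum over the dyadic values. For $y\in[0,1]$ we have $\sum_tt\mathbf 1\{y>t\}\ge y-2/n$ and $\sum_tt\mathbf 1\{y>t/2\}\le4y$. Finally, $\sum_tt\min\{N,t^{-1/\beta}\}\le CN^{1-\beta}$ because $\beta<1$. ∎

**Lemma 5 (Finite width).** *On the event of Lemma 4, for $N\le n$, $\alpha\in\mathcal A_N$ and admissible $a$, the risk under $P_n$ satisfies*
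$$\mathcal R(a,\alpha)\ge L^*_{P_n}-CN^{1-\beta}\frac{\log n}{n}.$$

*Proof.* We may assume $\mathcal R(a,\alpha)\le L_{P_n}^*\le\kappa+5\varepsilon^2$. Lemma 3 then applies to $\alpha$, and gives
$$\tfrac12\|x-g_a(t)\|^2\ge\tfrac12+\tfrac13|t|\qquad(x\in-S,\ t\in\mathbb R).\tag{2}$$
Together with (1), this yields
$$\frac12\int_S\|x-g_a(\alpha(x))\|^2dP_n+\frac13\int_{-S}|\alpha|\,dP_n\le5\varepsilon^2.$$
By Lemma 3 again, the reconstruction error is at most $C_\Lambda\varepsilon$ on $S$. Each light cap has mass at least $\kappa/4$, so $\sup_{-S}|\alpha|\le60\varepsilon^2/\kappa+2\varepsilon\le3\varepsilon$.

Put $\ell=\int\xi v\,d\rho$, so that $\|\ell\|\le1$. The ReLU identity gives
$$\langle\ell,x\rangle=\alpha(x)-\alpha(-x).$$
For $x\in S$, replacing the code $\alpha(x)$ by $\langle\ell,x\rangle$ therefore moves the output by at most $\Lambda|\alpha(-x)|$. By the two uniform bounds above, it raises the loss by at most $C_\Lambda\varepsilon|\alpha(-x)|$. Combining this with (2),
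$$\mathcal R(a,\alpha)\ge L_{P_n}(a,\ell)+\frac13\int_{-S}|\alpha|\,dP_n-C_\Lambda\varepsilon\int_S|\alpha(-x)|\,dP_n.$$
Now apply Lemma 4, noting that $12C_\Lambda\varepsilon/\kappa=12C_\Lambda\sqrt\varepsilon\le1/3$. ∎

### B.4 The mean-field encoder gains more

**Lemma 6 (Infinite width).** *With probability tending to one, the MF optimum under $P_n$ is at most $L_{P_n}^*-cn^{-\beta}$.*

*Proof.* We first attain $L^*_{P_n}$ with half of the encoder budget, and then spend the other half on bumps.

*Step 1: Minimizers have bounded weights.* The uniform distribution on $S_\pm$ has second-moment matrix
$$\Sigma_\pm=\mu_1p_\pm p_\pm^\top+\mu_2(I-p_\pm p_\pm^\top),\qquad0<\mu:=\mu_2/\mu_1=O(\varepsilon^2).$$
For a unit vector $e$ not orthogonal to $p_\pm$, put $T_\pm=\langle e,p_\pm\rangle^{-2}-1$. Least squares gives
$$\min_{b\in\mathbb R^d}\mathbb E_{S_\pm}\|x-b\langle e,x\rangle\|^2=1-\frac{\|\Sigma_\pm e\|^2}{\langle e,\Sigma_\pm e\rangle}=1-\mu_1+(\mu_1-\mu_2)\frac{\mu T_\pm}{1+\mu T_\pm}.$$
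For $e=e_2$ we have $T_\pm=3$. The optimal vectors $b$ then have norm $2+O(\varepsilon^2)$, so they define an admissible decoder.

Let $(a,\ell)$ minimize $L_{P_0}$. By (1) and Lemma 3, its code has constant sign on each heavy cap. Comparison with $e_2$ shows that $e=\ell/\|\ell\|$ satisfies $T_\pm/(1+\mu T_\pm)\le6$. Hence $T_\pm\le7$ and $|\langle e,p_\pm\rangle|\ge1/\sqrt8$.

After a flip, Lemma 3 also gives $\|a_\pm\|\,|\langle\ell,p_\pm\rangle|\le1+C_\Lambda\varepsilon$. It follows that
$$(\|a_+\|+\|a_-\|)\,\|\ell\|\le2\sqrt8\,(1+C_\Lambda\varepsilon)<6.$$
The functions $L_{P_n}$ converge to $L_{P_0}$ uniformly on the compact parameter set, almost surely. So with probability tending to one, the bound $6$ also holds for minimizers of $L_{P_n}$.

Take such a minimizer and rescale it so that $\|\ell\|=1/8$ and $\|a_+\|+\|a_-\|\le48\le\Lambda$. Orient it as in Lemma 3. The two-neuron encoder
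$$\alpha_0(x)=\sigma(\langle\ell,x\rangle+x_1/6)-\sigma(x_1/6)$$
equals $\langle\ell,x\rangle$ on $S$ and zero on $-S$, because $x_1\ge0.8$ on $S$. Thus $\mathcal R(a,\alpha_0)=L^*_{P_n}$. Moreover $\alpha_0\in\frac12\mathcal A$, since $\frac18+\frac13<\frac12$.

*Step 2: The residual is nonzero.* For $x\in S_+$, the derivative of the loss in the code, at $\alpha_0(x)$, is $-\langle\nu,x\rangle$ with $\nu=a_+-\|a_+\|^2\ell$. Since $\langle\ell,p_-\rangle<0$,
$$\|\nu\|\ge\langle\nu,p_-\rangle\ge\langle a_+,p_-\rangle\ge\tfrac13 .$$

*Step 3: Most samples are isolated.* Denote the samples by $X_1,\dots,X_n$, and put $h=c_0n^{-1/(d-1)}$. Let $\mathcal I$ be the set of indices $i$ such that $X_i\in S_+$ and $\|X_i\pm X_j\|>2h$ for both signs and all $j\ne i$.

The expected number of samples in $S_+$ with index outside $\mathcal I$ is at most $Cc_0^{d-1}n$. Changing one sample changes this number by at most $C_d$, because a ball of radius $2h$ contains boundedly many $2h$-separated points. For small $c_0$, McDiarmid's inequality and the law of large numbers therefore give
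$$\frac1n\sum_{i\in\mathcal I}X_iX_i^\top\succeq\frac{\mu_2}4I$$
with probability tending to one. Since $|\langle\nu,X_i\rangle|\ge\langle\nu,X_i\rangle^2/\|\nu\|$, we get $\frac1n\sum_{i\in\mathcal I}|\langle\nu,X_i\rangle|\ge\mu_2/12$.

*Step 4: Add bumps.* For each $i\in\mathcal I$, place bumps of radius $h$ at $X_i$ and $-X_i$, both with the sign of $\langle\nu,X_i\rangle$. Lemma 1 gives $\psi\in\frac12\mathcal A$ that vanishes at all other samples and satisfies
$$\psi(X_i)=\eta\operatorname{sign}\langle\nu,X_i\rangle\quad(i\in\mathcal I),\qquad\eta=ch^{1+d/2}=c'n^{-\beta}.$$
Then $\alpha_0+\psi\in\mathcal A$, and for large $n$ this code is still positive on $S_+$. Consequently,
$$\mathcal R(a,\alpha_0+\psi)\le L^*_{P_n}-\frac{\mu_2}{12}\eta+\frac{\Lambda^2}2\eta^2\le L^*_{P_n}-cn^{-\beta}.\qquad∎$$

Lemmas 5 and 6 give, for all $N\le n$,
$$\Delta_N(P_n)\ge n^{-\beta}\big(c-C(N/n)^{1-\beta}\log n\big).$$
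This proves part (b). The last display of Theorem 1 follows by taking $n=\lceil CN(\log N)^{1/(1-\beta)}\rceil$, since $\beta/(1-\beta)=(d+2)/(d-4)$. ∎

## C Proof of Theorem 2

### C.1 The upper bound

Fix $(a,\alpha)$ and sample $N$ encoder particles independently. The resulting code $\alpha_N(x)$ is unbiased, with variance at most $1/N$.

On $[-1,1]$, the function $t\mapsto\frac12\|x-g_a(t)\|^2$ is Lipschitz if $s=1$, and has an $(s-1)$-Hölder derivative if $1<s\le2$. The constants depend only on $s$ and $\Lambda$. In the second case, the linear term of the expansion has mean zero. In both cases, the expected loss rises by at most
$$C\,\mathbb E|\alpha_N(x)-\alpha(x)|^s\le CN^{-s/2}.$$
Sampling the decoder independently adds a variance term of at most $\Lambda^2/(2N)$. This proves part (a).

### C.2 Two atoms that use almost all of the budget

Write $x=(t,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, and let $v_y$ denote the second coordinate of $v$. For $\theta\in[0,\pi/4]$, put
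$$p_\pm=(\cos\theta,\pm\sin\theta,0),\qquad\Psi_\theta(v)=\sigma_s(\langle v,p_+\rangle)-\sigma_s(\langle v,p_-\rangle),\qquad m(\theta)=\max_{B^d}\Psi_\theta.$$
Reflection in $y$ changes the sign of $\Psi_\theta$.

For $0<\theta<\pi/4$, every maximizer of $\Psi_\theta$ has the form
$$v=(\cos\phi,\sin\phi,0),\qquad\theta<\phi\le\pi/2-\theta.\tag{3}$$
Indeed, homogeneity forces a maximizer to be a unit vector with $z=0$. As a function of $\phi$, the value is nonpositive on $[-\pi,0]$ and has positive derivative on $[0,\theta]$. On $[\pi/2-\theta,\pi]$ it decreases strictly for as long as it is positive.

Let $A=(2/\Lambda)^{1/s}<1/2$. The function $m$ is continuous, with $m(0)=0$ and $m(\pi/4)=1$. Let $\theta_0\in(0,\pi/4)$ be the largest solution of $m(\theta_0)=2A$. For small $\delta>0$, let $\theta$ be the smallest angle above $\theta_0$ with
$$(1-\delta)m(\theta)=2A.$$
Then $\theta\to\theta_0$ as $\delta\to0$.

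Choose $\varphi>\theta_0$ smaller than the angle of every maximizer of $\Psi_{\theta_0}$, and put $q=(-\sin\varphi,\cos\varphi,0)$. By (3) and compactness, there is $c_1>0$ such that:

- $\sin\varphi>2c_1$ and $\cos\varphi>2c_1$;
- $\langle q,p_\pm\rangle<-2c_1$ for all small $\delta$;
- every maximizer $v$ of $\Psi_{\theta_0}$ has $v_y>2c_1$ and $\langle v,q\rangle>2c_1$.

Define the relatively open sets of neurons
$$G_+=\{(+1,v):v_y>2c_1,\ \langle v,q\rangle>2c_1\},\qquad G=G_+\cup\{(-1,v):v_y<0\}.$$
The set $G$ contains every maximizer of $\xi\Psi_{\theta_0}(v)$. By compactness, there is $c_2>0$ such that, for all small $\delta$,
$$\xi\Psi_\theta(v)\le m(\theta)-c_2\qquad\text{for }(\xi,v)\notin G.\tag{4}$$

Averaging neurons over the unit sphere of $\mathbb R^{d-2}$ shows that $\|z\|^s\in C_0\mathcal A$ for some $C_0=C_0(d,s)$. Set $\delta=2C_0\tau^s$, where $\tau>0$ is small.

Write $\omega=(t,z)\in S^{d-2}$, and fix $\omega_0=(-\tau\sin\varphi,z_0)\in S^{d-2}$. Let $U$ be a cap around $\omega_0$ of radius at most $c_1\tau/2$, and let $J=\{y:|y-\tau\cos\varphi|\le c_1\tau/2\}$. On $U\times J$ we have
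$$\|(t,y,0)-\tau q\|\le c_1\tau.\tag{5}$$
Define the symmetrized encoder $\bar\alpha(\omega,y)=\frac12\big(\alpha(t,y,z)+\alpha(t,y,-z)\big)$.

**Lemma 7 (Forced slope).** *If $\tau$ is small enough, there is $c_3>0$ with the following property. Suppose that $(a,\alpha)$ reconstructs both $p_\pm$ within $\delta$. Then, after a flip if necessary, $\pm\alpha(p_\pm)>0$ and*
$$\bar\alpha(\omega,y')-\bar\alpha(\omega,y)\ge c_3(y'-y)\qquad(\omega\in U,\ y\le y'\text{ in }J).\tag{6}$$

*Proof.* The two atoms are not close to a common ray, so after a flip $A_\pm:=\pm\alpha(p_\pm)>0$. Also $\|a_\pm\|A_\pm^s\ge1-\delta$, and hence $A_+^{-s}+A_-^{-s}\le\Lambda/(1-\delta)$. By convexity,
$$\int\xi\Psi_\theta(v)\,d\rho=A_++A_-\ge2A(1-\delta)^{1/s}\ge(1-2\delta)m(\theta).$$
With (4), this gives $\rho(G^c)\le2\delta/c_2$. Furthermore,
$$\rho(G_+)+\rho(G^c)\ge\rho(\xi=+1)\ge A_+\ge(2\Lambda)^{-1/s}.$$
So $\rho(G_+)$ is bounded below independently of small $\tau$.

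Every neuron in $G$ is nondecreasing in $y$. For a neuron in $G_+$, (5) shows that one of the two choices $\pm z$ keeps the preactivation at least $c_1\tau$ throughout $J$. Its symmetrization therefore has slope at least $c_1^s\tau^{s-1}$. Every neuron outside $G$ has slope at least $-s2^{s-1}$.

The slope of $\bar\alpha$ is thus at least $c\tau^{s-1}-C\tau^s$, with $c$ and $C$ independent of $\tau$. This is positive for small $\tau$. ∎

From now on $\tau$ is fixed and small, and constants may depend on it.

### C.3 A hypersurface that the mean-field encoder fits exactly

Let $v_+$ maximize $\Psi_\theta$, and let $v_-$ be its reflection in $y$. By (4), $(+1,v_+)\in G_+$. Put
$$\alpha_0(x)=\frac{1-\delta}2\big(\sigma_s(\langle v_+,x\rangle)-\sigma_s(\langle v_-,x\rangle)\big).$$
Then $\alpha_0(p_\pm)=\pm A$, so the decoder $a_\pm=\frac\Lambda2p_\pm$ reconstructs both atoms exactly.

On $U\times J$ we have $t<0<y$. By (3) and (5), only the neuron $v_+$ is active there. Hence $\alpha_0$ is independent of $z$, and is strictly increasing and $1$-Lipschitz in $y$ on this set.

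Let $F_0=\alpha_0(\tau q)/\|z_0\|^s$. Then $0<F_0\le\tau^s$, so $F_0\|z\|^s\in\frac\delta2\mathcal A$. At $\omega=\omega_0$ and $\eta=0$, the equation
$$\alpha_0(t,y,z)=F_0\|z\|^s+\eta$$
is solved by the midpoint of $J$. After shrinking $U$, there is therefore $\eta_0>0$ such that it has a unique solution $y=Y(\omega,\eta)\in J$ for all $\omega\in U$ and $|\eta|\le\eta_0$. The Lipschitz bound gives
$$|Y(\omega,\eta)-Y(\omega,\eta')|\ge|\eta-\eta'|.\tag{7}$$

The four images of $U$ under $(t,z)\mapsto(\pm t,\pm z)$ are disjoint and avoid $\{z=0\}$. For each $j\ge j_0$, choose $n_j=\lceil c2^{j(d-2)}\rceil$ disjoint bumps of radius $2^{-j}$ supported in $U$. Let $\chi_{ji}$ be the sum of the four images of the $i$-th bump. With independent uniform signs $\zeta_{ji}$, define
$$\psi=\sum_{j\ge j_0}b_j\sum_{i\le n_j}\zeta_{ji}\chi_{ji},\qquad b_j=c\,j^{-2}\,2^{-j(s+(d-1)/2)}.$$
For small $c$ we have $|\psi|\le\eta_0$. Lemma 1, applied at each scale with $D=d-1$, shows that $\psi$ extends to an element of $\frac\delta2\mathcal A$ that does not depend on $y$.

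Let $P'$ be the law of
$$\tfrac12\big(t,\ Y(\omega,\psi(\omega)),\ \pm z\big),$$
where $\omega$ is uniform on $U$ and the sign is uniform. Set
$$P=\frac{1-\kappa}2(\delta_{p_+}+\delta_{p_-})+\kappa P',\qquad\text{where }3\sqrt\kappa=\min\{\delta,c_1\tau/4\}.$$

The encoder $\alpha_0-F_0\|z\|^s-\psi$ belongs to $\mathcal A$. By homogeneity, it agrees with $\alpha_0$ at $p_\pm$ and vanishes $P'$-almost surely. Therefore
$$\inf\mathcal R\le R_0:=\frac\kappa2\int\|x\|^2dP'\le\frac\kappa2.$$

### C.4 Finite encoders miss the hypersurface

Let $\alpha\in\mathcal A_N$ and let $a$ be admissible. If $\mathcal R(a,\alpha)>\kappa$, then the excess risk is at least $\kappa/2$.

Otherwise both atoms are reconstructed within $3\sqrt\kappa$, so Lemma 7 applies. By (5), $\langle x,p_\pm\rangle\le-c_1\tau/2$ on the support of $P'$. The vector $a_\pm|\alpha(p_\pm)|^s$ is within $c_1\tau/4$ of $p_\pm$, and $|\alpha(p_\pm)|\le1$. Hence $\langle x,a_\pm\rangle\le-c_1\tau/4$ on that support. Expanding the square and using Jensen's inequality,
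$$\mathcal R(a,\alpha)-R_0\ge c\int|\alpha|^sdP'\ge c\Big(\int_U\big|\bar\alpha\big(\omega,Y(\omega,\psi(\omega))\big)\big|\,d\omega\Big)^s.\tag{8}$$

We bound the last integral by a counting argument, in the manner of [Mak96]. Let $\mathcal M_N$ be the set of functions $\bar\alpha$ on $U\times J$ that come from $\mathcal A_N$ and satisfy (6). This set does not depend on the random signs.

Put $N_j=\lfloor c_4n_j/j\rfloor$. Discretizing the atoms and masses shows that $\mathcal M_{N_j}$ has a uniform $b_j^2$-cover, consisting of its own elements, of log-cardinality at most $CjN_j$. For small $c_4$, this is at most $n_j/16$.

Fix $f$ in this cover, and condition on the signs at all scales other than $j$. Let $K_{ji}\subset U$ be the cap of radius $2^{-j-1}$ concentric with the $i$-th bump. On it, $\chi_{ji}=1$ and the other bumps of scale $j$ vanish.

For $\omega\in K_{ji}$, (6) and (7) show that changing $\zeta_{ji}$ changes $f(\omega,Y(\omega,\psi(\omega)))$ by at least $2c_3b_j$. So at least one of the two values of $\zeta_{ji}$ gives
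$$\int_{K_{ji}}\big|f\big(\omega,Y(\omega,\psi(\omega))\big)\big|\,d\omega\ge c_3b_j|K_{ji}|.$$
These events are conditionally independent over $i$. By Hoeffding's inequality, at least $n_j/4$ of them occur, except with probability $e^{-n_j/8}$.

A union bound over the cover leaves failure probability at most $e^{-n_j/16}$, which is summable in $j$. Also $n_j|K_{ji}|\ge c$ and $b_j^2=o(b_j)$. By the Borel–Cantelli lemma, we can fix the signs so that, for all large $j$,
$$\int_U\big|f\big(\omega,Y(\omega,\psi(\omega))\big)\big|\,d\omega\ge cb_j\qquad\text{for every }f\in\mathcal M_{N_j}.$$
This choice fixes $P$.

Given a large $N$, take the least $j$ with $N_j\ge N$. Then $2^{j(d-2)}\le CN\log N$. Since $\gamma=(s+(d-1)/2)/(d-2)$, we get
$$b_j\ge c(\log N)^{-2}(N\log N)^{-\gamma}.$$
Substituting into (8) proves part (b). ∎
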